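# Nearly Root-n Semi-functional Partial Linear Quantile Regression with a Randomized Covariate and a Varying Slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semi-functional partial linear quantile model is stated at one quantile level but fitted at many. We ask what is gained by assuming it on an interval of levels. We suppose that the scalar covariates are bounded, continuous and independent of the curve, and that the slope is analytic in the level with nonzero derivative. The nonparametric part is Hölder in the curve and twice differentiable in the level. We construct a score that is insensitive to this part to any prescribed order. Under covering and small ball conditions, the minimax rate for the slope is $n^{-1/2}e^{\Theta(D_n)}$ up to constants, where $D_n$ is an effective dimension of the curves. When small ball probabilities are of polynomial order, our estimator is root-$n$ consistent and asymptotically normal, whatever the dimension and the Hölder exponent. For Gaussian curves with polynomially decaying eigenvalues, such as Brownian motion, the minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$. For the same curves the rate is at best a power of $1/\log n$ if the model is assumed at only finitely many levels, or if the covariate takes only finitely many values.

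**Key words and phrases:** *Functional data analysis; Higher-order orthogonality; Minimax rate; Partial linear; Quantile regression.*

**AMS 2000 Subject Classifications:** *Primary 62G05, Secondary 62G20.*

**Short title:** *Quantile Regression on an Interval of Levels*

## 1 Introduction

Nonparametric regression on a curve is slow. For the usual infinite-dimensional processes its optimal rates are logarithmic; see Mas (2012) and Meister (2016). One attraction of the semi-functional partial linear model of Aneiros-Pérez and Vieu (2006) is the hope that its linear coefficient escapes this difficulty.

Ding et al. (2018) introduced the quantile version $Y=m_\tau(X)+\mathbf Z^\top\boldsymbol\beta_\tau+\varepsilon_\tau$ and stated a root-$n$ limit theorem for a three-stage estimator of $\boldsymbol\beta_\tau$. Multiplying their two bandwidth conditions gives $h^{2\alpha}/\phi(h)\to0$, where $\alpha$ is the Hölder exponent of $m_\tau$ and $\phi$ is the small ball function. Their theorem is thus confined to curves of dimension below $2\alpha$. Their data analysis, however, fits the model from $\tau=0.1$ to $0.9$ and interprets the variation of $\boldsymbol\beta_\tau$. This uses more than their theory assumes. Does believing the model on an interval of levels make the slope at one level easier to estimate?

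We answer this question when $\mathbf Z$ is independent of $X$, as in a randomized experiment. In mean regression one could then ignore $X$. Quantiles cannot be averaged in this way, and we show that at a single level the rate remains logarithmic for Brownian curves. On an interval of levels, with a continuous covariate and an analytic slope whose derivative is nonzero, it becomes $n^{-1/2+o(1)}$. We also find the exact order of the $o(1)$ term.

Several earlier works are close to ours.

- Lee (2003) and Chao et al. (2017) study partial linear quantile regression with a finite-dimensional covariate and a sufficiently smooth nonparametric part.
- Chen et al. (2017) show that linearity at several levels lowers the asymptotic variance in linear quantile regression. Here it changes the rate.
- Hausman et al. (2021) use a continuous regressor with a monotone coefficient to identify a linear quantile model whose response carries an independent additive error. We owe to them the idea that a varying slope separates the quantile level from other variation. In our model $m_\tau(X)$ need not be additive in $\tau$ and $X$.
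- Higher-order orthogonal scores were introduced by Mackey et al. (2018). Scores of arbitrary order were obtained by Jin et al. (2025) for the partial linear mean model, and by Bonhomme et al. (2024) when the conditional likelihood is known up to parameters. Our model has no such likelihood, its score is nonlinear in the nuisance function, and the order must grow with $n$.

Our weights borrow from the polynomial moment identities of Beran and Hall (1992) and the extrapolation idea of Cook and Stefanski (1994). We know of no earlier polynomial rate for $\boldsymbol\beta_\tau$ when $m_\tau$ is an arbitrary Hölder function of a Brownian curve and the slope varies with $\tau$.

Section 2 gives the model and the estimator, and Section 3 the upper and lower bounds. Section 4 works out examples, Section 5 concludes, and the proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

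Let $X$ take values in a separable space $\mathcal F$ whose semi-metric $d$ satisfies the triangle inequality, and let $\mathbf Z\in\mathbb R^p$. Fix $\tau$ and an arbitrarily short interval $\mathcal I=[\tau-\eta,\tau+\eta]\subset(0,1)$. We assume that the conditional quantile function of $Y$ satisfies

$$Q(u\mid x,\mathbf z)=m_u(x)+\mathbf z^\top\boldsymbol\beta_u,\qquad u\in\mathcal I. \tag{1}$$

Nothing is assumed at other levels, so $Y$ need have no moments. Without loss of generality $Y=Q(U\mid X,\mathbf Z)$, with $U$ uniform on $(0,1)$ and independent of $(X,\mathbf Z)$. Dots denote derivatives in $u$, and $s_u(x,\mathbf z)=\dot m_u(x)+\mathbf z^\top\dot{\boldsymbol\beta}_u$ is the sparsity function.

### 2.2 Estimation

Let $(Y_i,X_i,\mathbf Z_i)$, $i\le n$, be a random sample. The procedure has three stages and depends on a bandwidth $\ell$ and an integer $K\ge1$.

**First stage.** From an independent pilot sample, obtain a set $G\subset\mathcal F$ and estimates $\tilde m_u$ (on $G$) and $\tilde{\boldsymbol\beta}_u$ at the two levels $u=\tau,\tau+\ell$. Put

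$$\tilde{\mathbf b}=\frac{\tilde{\boldsymbol\beta}_{\tau+\ell}-\tilde{\boldsymbol\beta}_\tau}{\ell},\qquad \tilde s(x,\mathbf z)=\frac{\tilde m_{\tau+\ell}(x)-\tilde m_\tau(x)}{\ell}+\mathbf z^\top\tilde{\mathbf b},\qquad R_i=\frac{Y_i-\tilde m_\tau(X_i)-\mathbf Z_i^\top\tilde{\boldsymbol\beta}_\tau}{\tilde s(X_i,\mathbf Z_i)}.$$

**Second stage.** Let $\mathbf v(\mathbf z)$ list the monomials $\mathbf z^\nu$ of degree $|\nu|\le K$, and let $\Gamma=\mathrm E\,\mathbf v(\mathbf Z)\mathbf v(\mathbf Z)^\top$. For $\mathbf e\in\mathbb R^p$, let $\mathbf w_{\mathbf e}$ have entries $\mathbf e^\nu1(|\nu|=K)$, and set $\pi_{\mathbf e}(\mathbf z)=\mathbf w_{\mathbf e}^\top\Gamma^{-1}\mathbf v(\mathbf z)$. Writing $\partial_{\mathbf e}$ for the derivative along $\mathbf e$, we have

$$\mathrm E\{\pi_{\mathbf e}(\mathbf Z)q(\mathbf Z)\}=\partial_{\mathbf e}^Kq/K!\quad\text{for every polynomial $q$ of degree at most }K. \tag{2}$$

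Define the weight

$$L_{\mathbf e}(x,\mathbf z)=1(x\in G)\,\pi_{\mathbf e}(\mathbf z)\{\tilde s(x,\mathbf z)/\mathbf e^\top\tilde{\mathbf b}\}^K.$$

Let $\hat L_{\mathbf e}$ be the same weight with $\Gamma$ replaced by its sample version $\hat\Gamma$.

**Third stage.** Let $\Phi(t)=\int_{-\infty}^t(1-v^2)_+^{K+1}q_K(v)\,dv$, where $q_K$ is the polynomial of degree at most $K$ for which $\int v^k\Phi'(v)\,dv=1(k=0)$, $0\le k\le K$. Let $\hat t_{\mathbf e}$ minimize $|\hat\Psi_{\mathbf e}|$ over $[-\ell,\ell]$, where

$$\hat\Psi_{\mathbf e}(t)=\frac1n\sum_{i=1}^n\hat L_{\mathbf e}(X_i,\mathbf Z_i)\Big\{\Phi\Big(\frac{t-R_i}{\ell}\Big)-\tau\Big\}. \tag{3}$$

We estimate $\mathbf e^\top\boldsymbol\beta_\tau$ by $\hat\theta_{\mathbf e}=\mathbf e^\top\tilde{\boldsymbol\beta}_\tau+\hat t_{\mathbf e}\,\mathbf e^\top\tilde{\mathbf b}$. Finally, the $j$th coordinate of $\hat{\boldsymbol\beta}_\tau$ is $\hat\theta_{\mathbf e_j^+}-\hat\theta_{\mathbf e_j^-}$, where $\mathbf e_j^\pm=\tilde{\mathbf b}/|\tilde{\mathbf b}|\pm\mathbf u_j/2$ and $\mathbf u_j$ is the $j$th coordinate vector. If some quantity above is undefined, set $\hat{\boldsymbol\beta}_\tau=\mathbf 0$.

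**Remark 1** For $p=1$ and $U$ near $\tau$, the residual has the exact form $R=T+\Xi/\tilde s(X,Z)$. Here $T=(\beta_U-\tilde\beta_\tau)/\tilde b$ does not involve $m$, and $\Xi$ does not involve $Z$. If the slope varies with the level, then $1/\tilde s$ varies with $Z$. The weights extrapolate polynomially to $1/\tilde s=0$, where the error in $\tilde m_\tau$ has no effect.

### 2.3 Choice of pilot and tuning parameters

Given a radius $\varrho$, take at most $n^{1/4}$ balls of radius $\varrho$ with total probability at least $1/2$, and make them into disjoint cells. Reserve $\lceil n^{3/4}\rceil$ observations for the pilot and use the rest in (3). Let $G$ be the union of the cells containing at least $n^{1/4}$ pilot observations.

In each such cell, minimize $\sum\rho_u(Y_i-a-\mathbf Z_i^\top\boldsymbol\beta)$, where $\rho_u(y)=y\{u-1(y<0)\}$. The fitted intercept is $\tilde m_u$ on that cell, and $\tilde{\boldsymbol\beta}_u$ is the slope from the most populated cell. This is a histogram version of the first stage of Ding et al. (2018). With $\alpha$ the Hölder exponent in A4 below, take

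$$\ell=\max(\varrho^{\alpha/3},n^{-1/20}),\qquad K=\Big\lceil\frac{\log n}{2\log(1/\ell)}\Big\rceil. \tag{4}$$

## 3 Asymptotic properties

Fix $M\ge1$ and $\alpha\in(0,1]$. The following conditions are required for all $u\in\mathcal I$, all $x,x'\in\mathcal F$, and all $\mathbf z$ in the support of $\mathbf Z$.

- **(A1)** $\mathbf Z$ is independent of $X$ and $|\mathbf Z|\le M$. On some cube of side $1/M$, the law of $\mathbf Z$ is at least $1/M$ times Lebesgue measure.
- **(A2)** $|\dot m_u(x)|\le M$, $|\ddot m_u(x)|\le M$ and $s_u(x,\mathbf z)\ge1/M$.
- **(A3)** $|\boldsymbol\beta_u^{(k)}|\le M^kk!$ for all $k\ge1$, and $|\dot{\boldsymbol\beta}_\tau|\ge1/M$.
- **(A4)** $|m_u(x)-m_u(x')|\le M\,d(x,x')^\alpha$.

On the law of $X$ we assume that there are $h_n\to0$ and $\gamma\ge1$ such that, for large $n$:

- **(B1)** Some collection of at most $n^{1/4}$ balls of radius $h_n^{1/\gamma}$ has total probability at least $1/2$.
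- **(B2)** $\mathrm P\{d(X_1,X_2)\le h_n\}\le n^{-3}$.
- **(B3)** Some $N_n$ balls of radius $h_n^2$ have total probability at least $1-n^{-2}$, and $\log(nN_n)\le h_n^{-\gamma}$.

We call $D_n=\log n/\log(1/h_n)$ the *effective dimension*. The letters $c,C$ denote positive constants that depend only on $p,\tau,\eta,M,\alpha,\gamma$ and may change from line to line.

**Remark 2** Conditions A1–A3 hold, for large $M$, in the model $Y=m(X)+Z\beta+\{\sigma(X)+Z\}\varepsilon$ with $Z$ uniform on $[1,2]$, $\sigma\ge0$ bounded, $\varepsilon$ normal or Cauchy, and $X,Z,\varepsilon$ independent. Conditions B1–B3 say that the resolution of a sample of $n$ curves is $h_n$, up to a fixed power. They are verified in Section 4.

Our first result accepts any pilot. Call the pilot *accurate* if $\mathrm P(X\in G\mid\text{pilot})\ge1/4$ and

$$\sup_{x\in G}|\tilde m_u(x)-m_u(x)|\le\ell^2,\qquad|\tilde{\boldsymbol\beta}_u-\boldsymbol\beta_u|\le\ell^2,\qquad u=\tau,\tau+\ell.$$

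Put $\Lambda_{\mathbf e}(x,\mathbf z)=\pi_{\mathbf e}(\mathbf z)s_\tau(x,\mathbf z)^K/(\mathbf e^\top\dot{\boldsymbol\beta}_\tau)^{K-1}$. Let $\boldsymbol\Lambda$ have $j$th coordinate $\Lambda_{\mathbf e^+}-\Lambda_{\mathbf e^-}$, where $\mathbf e^\pm=\dot{\boldsymbol\beta}_\tau/|\dot{\boldsymbol\beta}_\tau|\pm\mathbf u_j/2$.

**Theorem 1.** *Assume (1) and A1–A3. Let $\ell\to0$, $\sqrt n\,\ell\to\infty$, $\ell^K\le n^{-1/2}$ and $K=o(\log n)$. Suppose that the pilot is accurate with probability tending to one.*

*(i) For every $\lambda>0$,*
$$\limsup_{n\to\infty}\mathrm P\big(|\hat{\boldsymbol\beta}_\tau-\boldsymbol\beta_\tau|>\lambda\,C^Kn^{-1/2}\big)\le1/\lambda .$$
*This holds uniformly over any class of laws on which the assumptions hold uniformly.*

*(ii) If $K$ is fixed and $\mathrm P(X\in G\mid\text{pilot})\to1$ in probability, then*
$$\sqrt n(\hat{\boldsymbol\beta}_\tau-\boldsymbol\beta_\tau)\xrightarrow{\mathcal L}N\big(\mathbf 0,\ \tau(1-\tau)\,\mathrm E\,\boldsymbol\Lambda(X,\mathbf Z)\boldsymbol\Lambda(X,\mathbf Z)^\top\big).$$

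Thus a pilot with any polynomial uniform rate yields root-$n$ estimation. A pilot that is merely uniformly consistent, at a known rate, yields $n^{-1/2+o(1)}$.

Now fix the law of $X$. For a class $\mathcal P$ of laws of $(Y,X,\mathbf Z)$ with this marginal, define the minimax rate

$$r_n(\mathcal P)=\inf\Big\{r>0:\ \inf_{\check{\boldsymbol\beta}}\sup_{\mathrm P\in\mathcal P}\mathrm P(|\check{\boldsymbol\beta}-\boldsymbol\beta_\tau|>r)\le1/4\Big\},$$

where $\check{\boldsymbol\beta}$ ranges over all estimators based on $n$ observations.

**Theorem 2.** *Assume B1–B3, and let $\mathcal P$ be defined by (1) and A1–A4, with $M$ large enough in terms of $p,\tau,\eta$. Then, for all large $n$,*

$$c\,e^{cD_n}\ \le\ \sqrt n\;r_n(\mathcal P)\ \le\ C\,e^{CD_n}. \tag{5}$$

*The estimator of Section 2 with $\varrho=h_n^{1/\gamma}$ attains the upper bound.*

The last result shows that the gain needs both infinitely many levels and infinitely many covariate values.

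**Theorem 3.** *Assume B2 and B3, and fix $J\ge1$. Let $\mathcal P'$ be either of the following classes, with $M$ large enough.*

*(a) Here $p=1$, and (1) and A2–A4 hold. The covariate $Z$ is independent of $X$ and has a given law on $J$ points of $[1,2]$.*

*(b) Condition A1 holds, and (1) and A4 are required only on a given set of $J$ levels that contains $\tau$. Every conditional density of $Y$ is at least $1/\{M(1+y^2)\}$ on $\mathbb R$, and extends holomorphically, with modulus at most $M$, to $|\operatorname{Im}y|<1/2$.*

*Then there is $c'>0$ such that, for all large $n$,*

$$r_n(\mathcal P')\ge c'\,h_n^{(1+\gamma)J}=c'\,n^{-(1+\gamma)J/D_n}. \tag{6}$$

**Remark 3** In (6) the dimension enters the exponent of $n$. In (5) it enters only a multiplier. Part (b) also shows that analytic densities alone do not produce the gain.

**Remark 4** Independence in A1 may be replaced by knowledge of the conditional law of $\mathbf Z$ given $X$, provided that this law satisfies the two bounds in A1 for every $x$. One uses $\Gamma(x)=\mathrm E(\mathbf v\mathbf v^\top\mid X=x)$ in place of $\hat\Gamma$. The proofs of the upper bounds apply (2) for fixed $x$, so they are unchanged.

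## 4 Examples

In Examples 1 and 2, $X$ lies in a compact set on which $c_1\phi(h)\le\mathrm P\{d(X,x)\le h\}\le c_2\phi(h)$ for small $h$. This is condition C1 of Ding et al. (2018). By a packing argument, at most $1/\{c_1\phi(r/2)\}$ balls of radius $r$ cover the set.

**Example 1.** Let $\phi(h)=h^D$. Then B1–B3 hold with $h_n=n^{-4/D}$ and $\gamma=17$, so $D_n=D/4$. The cells can be taken to cover the support, and $K$ in (4) is fixed. By Lemma A.2 and Theorem 1(ii), $\hat{\boldsymbol\beta}_\tau$ is root-$n$ consistent and asymptotically normal for *every* $D$ and $\alpha$. By (5), a constant that grows exponentially in $D$ is unavoidable.

**Example 2.** Let $\phi(h)=\exp(-h^{-b})$. Then B1–B3 hold with $h_n=(4\log n)^{-1/b}$ and $\gamma=2+2b$.

**Example 3.** Let $X$ be centered Gaussian in a separable Hilbert space, with $d$ the norm distance. Suppose that its decreasing covariance eigenvalues satisfy $j^{-b_1}\le\lambda_j\le j^{-b_2}$ for large $j$, where $b_2>1$. Brownian motion in $L^2[0,1]$ is such a process. For a derivative semi-metric, apply the assumption to the derivative. Take $h_n=(\log n)^{-b_1}$, and let constants here depend on the spectrum.

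- For B2, the first $k=\lceil\log n\rceil$ coordinates give the bound $(h_n/\sqrt{\lambda_k})^k\le n^{-3}$.
- For B1, let $k=\lfloor\sqrt{\log n}\rfloor$. With probability at least $1/2$, $\|X\|\le C$ and the coordinates beyond $k$ have norm at most $Ck^{(1-b_2)/2}$. A $k$-dimensional ball of radius $C$ has a $1/k$-net of size $(Ck)^k\le n^{1/4}$.
- For B3, Gaussian concentration gives the same two norm bounds, multiplied by $C\sqrt{\log n}$, for any given $k$ with probability at least $1-n^{-2}$. Taking $k$ a large power of $\log n$ gives $\log N_n\le Ck\log\log n$.

So B1–B3 hold for large $\gamma$.

In Examples 2 and 3 we have $D_n\asymp\log n/\log\log n$. Theorems 2 and 3 therefore give, for some $a_1,a_2,a_3>0$ and all large $n$,

$$n^{-1/2+a_1/\log\log n}\le r_n(\mathcal P)\le n^{-1/2+a_2/\log\log n},\qquad r_n(\mathcal P')\ge(\log n)^{-a_3}.$$

## 5 Concluding remarks

Under A1–A4, an interval of quantile levels removes almost all of the cost of an infinite-dimensional covariate, and Theorem 2 measures what remains. The variation of the slope with the level is what makes the estimator work.

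The results are asymptotic and we report no numerical study. The factor $C^K$ may be large in practice, and the constants in the two exponents of (5) are not matched. We have not treated an unknown dependence of $\mathbf Z$ on $X$, or uniformity as $\dot{\boldsymbol\beta}_\tau\to\mathbf 0$. In particular, our theorems do not cover the observational spectrometric data of Ding et al. (2018), or their simulation design with constant slopes.

## 6 Appendix

**Lemma A.1.** *Under A1, $\|\Gamma^{-1}\|\le C^K$. Moreover $\Phi\in C^{K+1}(\mathbb R)$, with $\|\Phi'\|_\infty\le C^K$ and $\|\Phi^{(K+1)}\|_\infty\le C^KK!$.*

**Proof.** Let $q$ be a polynomial of degree at most $K$, and let $\|q\|_1$ be the sum of the moduli of its coefficients. Expand $q$ in products of the orthonormal Legendre polynomials of the cube in A1. There are at most $(p+1)^K$ terms, and by the three-term recurrence each basis element has $\|\cdot\|_1\le C^K$. Hence $\|q\|_1\le C^K\|q\|_{L^2(\text{cube})}$, which gives the first claim.

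Next, $\int_{-1}^1(1-v^2)^{K+1}q_K^2\,dv=q_K(0)$. The same inequality on $[-1/2,1/2]$ gives $\|q_K\|_1^2\le C^Kq_K(0)\le C^K\|q_K\|_1$, so $\|q_K\|_1\le C^K$. Cauchy's estimate for the polynomial $(1-v^2)^{K+1}q_K(v)$ on discs of radius one gives the bounds on $\Phi$. ∎

**Lemma A.2.** *Assume (1) and A1–A4, and let $\varrho\to0$. With probability tending to one, uniformly over these laws, the pilot of Section 2.3 has uniform error at most $C(\varrho^\alpha+n^{-1/8}\sqrt{\log n})$, and the discarded cells have total probability at most $2n^{-1/4}$. In particular, it is accurate for $\ell$ in (4).*

**Proof.** By Chernoff's inequality, a cell of probability at least $2n^{-1/2}$ is discarded with probability at most $\exp(-n^{1/4}/4)$. The other cells have total probability at most $2n^{-1/4}$.

Condition on the cell memberships. Fix a retained cell, a point $x_0$ in it, and $u\in\{\tau,\tau+\ell\}$. Write $\mathbf Z^*=(1,\mathbf Z^\top)^\top$ and $\boldsymbol\theta_0=(m_u(x_0),\boldsymbol\beta_u^\top)^\top$. The cell average $\mathbf g_n(\boldsymbol\theta)$ of $\mathbf Z_i^*\{1(Y_i<\boldsymbol\theta^\top\mathbf Z_i^*)-u\}$ is a subgradient of the average check loss. Let $\mathbf g$ be its expectation.

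For a uniformly bounded Vapnik–Chervonenkis class, averages of $k$ independent observations are uniformly within $C\sqrt{\log n/k}$ of their means with probability at least $1-1/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.9). So, with probability tending to one, $\sup_{\boldsymbol\theta}|\mathbf g_n-\mathbf g|\le Cn^{-1/8}\sqrt{\log n}$ in all retained cells.

Near its $u$th quantile, the conditional density of $Y$ lies between $c$ and $C$. Also $\mathrm E(\mathbf a^\top\mathbf Z^*)^2\ge c$ for unit vectors $\mathbf a$. Hence, for small $r>0$,

$$\mathbf a^\top\mathbf g(\boldsymbol\theta_0+r\mathbf a)\ge cr-C\varrho^\alpha.$$

Take $r$ to be a large multiple of $\varrho^\alpha+n^{-1/8}\sqrt{\log n}$. Then $\mathbf a^\top\mathbf g_n(\boldsymbol\theta_0+r\mathbf a)>0$ for every unit $\mathbf a$. By convexity, all minimizers lie within $r$ of $\boldsymbol\theta_0$. Condition A4 extends the bound from $x_0$ to its cell, and $r=o(\ell^2)$. ∎

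**Proof of Theorem 1.** Condition on an accurate pilot and let $n$ be large. Taylor's formula gives $|\tilde{\mathbf b}-\dot{\boldsymbol\beta}_\tau|\le C\ell$ and, for $x\in G$, $|\tilde s-s_\tau|\le C\ell$. Fix $\mathbf e\in\{\mathbf e_j^\pm\}$ and drop it from subscripts. Then $|\mathbf e|\le3/2$ and $\mathbf e^\top\tilde{\mathbf b}\ge c$, so $|L|\le C^K$ by Lemma A.1. Throughout, $|t|\le\ell$ and $x\in G$.

*Step 1: localization.* Let $\mathcal W=[\tau-3\ell,\tau+3\ell]$, and define

$$R(u,x,\mathbf z)=\frac{Q(u\mid x,\mathbf z)-\tilde m_\tau(x)-\mathbf z^\top\tilde{\boldsymbol\beta}_\tau}{\tilde s(x,\mathbf z)},\qquad T(u)=\frac{\mathbf e^\top(\boldsymbol\beta_u-\tilde{\boldsymbol\beta}_\tau)}{\mathbf e^\top\tilde{\mathbf b}}.$$

On $\mathcal W$, both equal $u-\tau+O(\ell^2)$. Since $R$ is nondecreasing in $u$ on all of $(0,1)$,

$$\Phi\{(t-R)/\ell\}=1(u\le\tau)\qquad\text{for }u\notin\mathcal W. \tag{7}$$

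By A3, $T$ extends holomorphically to a disc of radius $c$ about $\tau$, on which $|T'-1|\le1/2$. So $T^{-1}$ is holomorphic and bounded on a disc of radius $c$ about $0$. Its $k$th derivative is therefore at most $C^kk!$ on $[-2\ell,2\ell]$. With $t_*=T(\tau)=O(\ell^2)$, we also have

$$T^{-1}(t)-\tau=(t-t_*)\{1+O(\ell)\}. \tag{8}$$

*Step 2: the mean of the score.* Fix $u\in\mathcal W$ and $x$. By (1), $R-T=\Xi(\mathbf z)/\tilde s(x,\mathbf z)$, where $\Xi$ is affine in $\mathbf z$ and

$$\partial_{\mathbf e}\Xi=\mathbf e^\top(\boldsymbol\beta_u-\tilde{\boldsymbol\beta}_\tau)-T(u)\,\mathbf e^\top\tilde{\mathbf b}=0 .$$

For $0\le k\le K$, the product $\Xi^k\tilde s^{K-k}$ is a polynomial of degree at most $K$. Hence (2) gives

$$\mathrm E\{L(x,\mathbf Z)(R-T)^k\}=\frac{(\partial_{\mathbf e}\Xi)^k(\mathbf e^\top\tilde{\mathbf b})^{K-k}}{(\mathbf e^\top\tilde{\mathbf b})^K}=1(k=0). \tag{9}$$

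Expand $\Phi\{(t-R)/\ell\}$ to order $K$ about $(t-T)/\ell$. Since $|R-T|/\ell\le C\ell$, Lemma A.1 and (9) yield

$$\mathrm E\big[L(x,\mathbf Z)\Phi\{(t-R)/\ell\}\big]=\Phi\{(t-T(u))/\ell\}+O(C^K\ell^{K+1}).$$

Next use $\Phi\{(t-T)/\ell\}=\int\Phi'(v)1(T\le t-\ell v)\,dv$. The function $T$ increases on $\mathcal W$ and its range covers $[-2\ell,2\ell]$. Therefore

$$\tau-3\ell+\int_{\mathcal W}\Phi\Big(\frac{t-T(u)}{\ell}\Big)du=\int\Phi'(v)\,T^{-1}(t-\ell v)\,dv=T^{-1}(t)+O(C^K\ell^{K+1}),$$

where the last step uses the vanishing moments of $\Phi'$. Let $\Psi$ be (3) with $L$ in place of $\hat L$, and let $p_G=\mathrm P(X\in G)$. Since $\mathbf Z$, $X$ and $U$ are independent, (7) and the last two displays give

$$\mathrm E\Psi(t)=p_G\{T^{-1}(t)-\tau\}+O(C^K\ell^{K+1}). \tag{10}$$

*Step 3: fluctuations.* Write $L_i=L(X_i,\mathbf Z_i)$, $g_i=L_i1(U_i\in\mathcal W)$ and $S_n=n^{-1}\sum_iL_i\{1(U_i\le\tau)-\tau\}$. Then $\mathrm ES_n=0$, $\mathrm ES_n^2\le C^K/n$ and $\mathrm Eg_i^2\le C^K\ell$. By (7),

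$$\Psi(t)-S_n=\frac1n\sum_{i=1}^ng_i\Big\{\int\Phi'(v)1(R_i\le t-\ell v)\,dv-1(U_i\le\tau)\Big\}.$$

Symmetrize, order the terms by $R_i$, and apply Doob's inequality. This gives

$$\mathrm E\sup_y\Big|\frac1n\sum_ig_i1(R_i\le y)-\mathrm Eg_11(R_1\le y)\Big|\le4(\mathrm Eg_1^2/n)^{1/2}.$$

Hence $\mathrm E\sup_t|\Psi(t)-\mathrm E\Psi(t)-S_n|\le C^K\sqrt{\ell/n}$.

It remains to replace $\Gamma$ by $\hat\Gamma$. We have $\mathrm E\|\hat\Gamma-\Gamma\|\le C^Kn^{-1/2}$ and $C^K=n^{o(1)}$, so $\|\hat\Gamma^{-1}-\Gamma^{-1}\|=O_p(C^Kn^{-1/2})$. The difference $\hat\Psi-\Psi$ is $\mathbf w_{\mathbf e}^\top(\hat\Gamma^{-1}-\Gamma^{-1})$ times the vector

$$\frac1n\sum_i1(X_i\in G)\,\mathbf v(\mathbf Z_i)\Big\{\frac{\tilde s(X_i,\mathbf Z_i)}{\mathbf e^\top\tilde{\mathbf b}}\Big\}^K\Big\{\Phi\Big(\frac{t-R_i}\ell\Big)-\tau\Big\}.$$

By (7), this vector differs from a centered average not depending on $t$ by at most $C^Kn^{-1}\#\{i:U_i\in\mathcal W\}$. So it is $O_p\{C^K(n^{-1/2}+\ell)\}$ uniformly in $t$. Combining these bounds with (8), (10) and $\ell^K\le n^{-1/2}$, we obtain, uniformly in $t$,

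$$\hat\Psi(t)=p_G(t-t_*)\{1+O(\ell)\}+S_n+o_p(C^Kn^{-1/2}). \tag{11}$$

*Step 4: conclusion.* Note that $\hat\theta-\mathbf e^\top\boldsymbol\beta_\tau=(\hat t-t_*)\,\mathbf e^\top\tilde{\mathbf b}$. Since $|\hat\Psi(\hat t)|\le|\hat\Psi(t_*)|$, (11) gives $|\hat t-t_*|\le C|S_n|+o_p(C^Kn^{-1/2})$. Summing over the $2p$ directions and using Markov's inequality proves (i). All the bounds depend only on the stated constants, so they are uniform.

For (ii), $\sqrt n\,\ell\to\infty$ implies that the continuous function $\hat\Psi$ changes sign on $[-\ell,\ell]$ with probability tending to one. Then $\hat\Psi(\hat t)=0$ and $\hat t-t_*=-S_n/p_G+o_p(n^{-1/2})$. Finally, $(\mathbf e^\top\tilde{\mathbf b})L_{\mathbf e}/p_G$ converges in $L^2$ to $\Lambda$ at the limiting direction. Since $U$ is independent of $(X,\mathbf Z)$,

$$\sqrt n(\hat{\boldsymbol\beta}_\tau-\boldsymbol\beta_\tau)=n^{-1/2}\sum_i\boldsymbol\Lambda(X_i,\mathbf Z_i)\{\tau-1(U_i\le\tau)\}+o_p(1),$$

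and the central limit theorem applies. ∎

For the lower bounds we need a Hölder function whose values on the sample look like independent noise. The construction is a finite max-stable process (de Haan, 1984), related to the exponential shifts of Miller et al. (2013). From now on, $\delta=h_n^{1+\gamma}/8$.

**Lemma A.3.** *Assume B2 and B3, and let $n$ be large. There is a random function $\zeta:\mathcal F\to(0,1)$, independent of $X_1,\dots,X_n$, that always satisfies*

$$|\zeta(x)-\zeta(x')|\le d(x,x')^\alpha/\delta .$$

*The law of $(X_i,\zeta(X_i))_{i\le n}$ is within $4/n$ in total variation of the law of $(X_i,\zeta_i)_{i\le n}$, where the $\zeta_i$ are independent uniform variables, independent of the $X_i$.*

**Proof.** Write $h=h_n$ and $N=N_n$, and let $x_1,\dots,x_N$ be the centers in B3. Let $p_k(x)$ be proportional to $\exp\{-d(x,x_k)^\alpha/\delta\}$, with $\sum_kp_k(x)=1$. For independent standard exponential variables $E_k$, set

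$$E(x)=\min_kE_k/p_k(x),\qquad\zeta(x)=e^{-E(x)}.$$

Each $\log p_k$, and hence $\log E$, is $2/\delta$-Lipschitz for $d^\alpha$. The map $t\mapsto\exp(-e^t)$ is $e^{-1}$-Lipschitz. This proves the Hölder bound.

Outside an event of probability $2/n$, the $X_i$ are more than $h$ apart and each is within $h^2$ of a center. Condition on such a sample. The sets $\mathcal S_i=\{k:d(X_i,x_k)\le h/2\}$ are disjoint, and by B3

$$\epsilon_i:=\sum_{k\notin\mathcal S_i}p_k(X_i)\le N\exp\{-(h^\alpha/2-h^{2\alpha})/\delta\}\le N\exp(-2h^{-\gamma})\le n^{-2}.$$

The variables $\min_{k\in\mathcal S_i}E_k/p_k(X_i)$ are independent exponentials with rates $1-\epsilon_i$. The $i$th equals $E(X_i)$ with probability $1-\epsilon_i$, and its law is within $\epsilon_i$ of the standard exponential law. Summing the errors completes the proof. ∎

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Suppose that two priors on a class have fixed values of $\boldsymbol\beta_\tau$ at distance $\Delta$, and that the mixed laws of the sample are at total variation distance less than $1/2$. Then the two error probabilities of any test sum to more than $1/2$, so $r_n\ge\Delta/2$.

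Below, $f$ and $F$ are the density and distribution function of the unit-scale Cauchy law with $F(0)=\tau$, and $H$ is the standard Cauchy density.

**Proof of Theorem 2.** In (4), $K\le C(1+D_n)$. Lemma A.2 and Theorem 1(i) with $\lambda=5$ give the upper bound.

For the lower bound, let $\mathbf Z$ be uniform on $[1,2]^p$ and write $w=1/Z_1\in[1/2,1]$. Comparing $Y=Z_1B$ with $Y=Z_1(B+cn^{-1/2})$, where $B\sim f$, gives $r_n\ge cn^{-1/2}$. This suffices when $D_n\le C$. For larger $D_n$ we argue in four steps.

*Step 1: a perturbation.* For $J\ge1$ and $w_1,\dots,w_J\in[1/2,1]$, put $\omega(w)=\prod_j(w-w_j)$. On $\mathbb R\times[-1,1]$ define

$$g_\epsilon(b,\theta)=\tfrac12f(b)+\epsilon\,\xi(b,\theta),\qquad\xi=\frac1{J!}\prod_{j=1}^J(\partial_\theta-\delta w_j\partial_b)\big\{H(b)(1-\theta^2)^J\big\}.$$

Partial fractions give $|H^{(k)}(b)|\le k!H(b)$ for real $b$, and $|H^{(k)}(b)|\le C2^kk!f(\operatorname{Re}b)$ for $|\operatorname{Im}b|\le1/2$. Cauchy's estimate gives $|\partial_\theta^k(1-\theta^2)^J|\le10^Jk!$ for complex $|\theta|\le2$. Expanding the product, we find $|\xi|\le C^Jf(\operatorname{Re}b)$ on this complex domain.

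Hence there is $C_0$ such that, for $0\le\epsilon\le C_0^{-J}$, the function $\epsilon\xi$ and its derivatives of order at most two are bounded by $f(b)/4$ on $\mathbb R\times[-1,1]$. On the complex domain $\epsilon\xi$ is uniformly bounded.

Let $\chi$ be smooth with bounded derivatives. Integrate by parts, noting that $(1-\theta^2)^J$ vanishes to order $J$ at $\pm1$. For every $w\in[0,1]$,

$$\iint\chi(b+w\delta\theta)\,\xi\,db\,d\theta=\frac{\delta^J\omega(w)}{J!}\iint\chi(b+w\delta\theta)H^{(J)}(b)(1-\theta^2)^J\,db\,d\theta. \tag{12}$$

Taking $\chi=1$ shows that $g_\epsilon$ is a probability density. Let $(B,\Theta)\sim g_\epsilon$, let $p_{\epsilon,w}$ be the density of $B+w\delta\Theta$, and let $F_\epsilon$ be the distribution function of $B$. From (12), for general $w$ and for $w=0$ respectively,

$$\Big|\frac{p_{\epsilon,w}}{p_{0,w}}-1\Big|\le C\epsilon\delta^J|\omega(w)|,\qquad F_\epsilon(0)-\tau=\frac{\epsilon\delta^J\omega(0)H^{(J-1)}(0)}{J!}\int_{-1}^1(1-\theta^2)^Jd\theta. \tag{13}$$

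*Step 2: laws in $\mathcal P$.* The density $F_\epsilon'$ lies between $f/2$ and $3f/2<1$. The conditional density of $\Theta$ given $B=b$ is at least $1/6$, and the conditional distribution function has bounded derivatives of order at most two in $(b,\theta)$. So the conditional $t$th quantile $\vartheta(b,t)$ satisfies $|\partial_t\vartheta|\le6$ and $|\partial_b\vartheta|+|\partial_b^2\vartheta|\le C$.

Given $\zeta$ from Lemma A.3, draw $B\sim F_\epsilon$ independently of $(X,\mathbf Z)$ and put

$$Y=Z_1B+\delta\,\vartheta(B,\zeta(X)).$$

For large $n$, the right side has derivative at least $1/2$ in $B$. Thus (1) holds, with

$$\boldsymbol\beta_u=F_\epsilon^{-1}(u)\,\mathbf u_1,\qquad m_u(x)=\delta\,\vartheta\{F_\epsilon^{-1}(u),\zeta(x)\}.$$

The density $F_\epsilon'$ is holomorphic and uniformly bounded on a fixed strip. It is bounded below on a fixed compact set containing $F_\epsilon^{-1}(\mathcal I)$. Hence $F_\epsilon^{-1}$ satisfies the derivative bounds in A3, and its first derivative is at least one. The bounds on $\vartheta$ now give A2, and they give A4 with constant 6. All these constants depend only on $\tau$ and $\eta$. So the law of $\zeta$ defines a prior on $\mathcal P$, with $\boldsymbol\beta_\tau=F_\epsilon^{-1}(\tau)\mathbf u_1$.

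*Step 3: the mixed laws.* By Lemma A.3, the mixed law of the sample is within $4/n$ of that of an i.i.d. sample in which $Y/Z_1$, given $(X,\mathbf Z)$, has density $p_{\epsilon,w}$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use (13) and Pinsker's inequality. The mixed laws for $\epsilon$ and $0$ are then at total variation distance at most

$$8/n+C\sqrt n\,\epsilon\delta^J\max_w|\omega(w)|, \tag{14}$$

where the maximum is over the support of $1/Z_1$.

*Step 4: choice of parameters.* Take every $w_j=3/4$. Then $|\omega(w)|\le4^{-J}$ on $[1/2,1]$, while $|\omega(0)|=(3/4)^J$. Let $J$ be the largest odd integer with $(4C_0/\delta)^J\le\sqrt n$. It exists when $D_n\ge C$, and $J\ge cD_n-2$.

Set $\epsilon=c_1n^{-1/2}(4/\delta)^J$, which is at most $C_0^{-J}$ for $c_1\le1$. For small $c_1$, (14) is less than $1/2$. For odd $J$ we have $|H^{(J-1)}(0)|=(J-1)!/\pi$, and the integral in (13) is at least $1/J$. Since $F_\epsilon'<1$ and $F_0^{-1}(\tau)=0$, the two slopes differ by

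$$|F_\epsilon^{-1}(\tau)|\ge|F_\epsilon(0)-\tau|\ge\frac{c_1\,3^J}{\pi J^2\sqrt n}\ge\frac{c\,e^{cD_n}}{\sqrt n}.$$

This proves the lower bound. ∎

**Proof of Theorem 3.** Constants may now depend on $J$ and on the given points or levels.

(a) Repeat Steps 1–3 above, with $w_1,\dots,w_J$ the reciprocals of the support points of $Z$ and with $\epsilon=C_0^{-J}$. Translate $H$ by at most one, if necessary, so that $H^{(J-1)}(0)\ne0$. Since $\omega$ vanishes on the support of $1/Z$, (14) equals $8/n$. By (13), the slopes differ by at least $c\delta^J$.

(b) Let $\mathbf Z$ be uniform on $[1,2]^p$, let $\Theta$ be uniform on $[-1,1]$, and let $\mathcal L_J$ be the Legendre polynomial of degree $J$. For small $\Delta\ge0$, the function $\bar F(b)=F(b)-\Delta e^{-b^2}$ is a distribution function with density between $f/2$ and $1$. For each of the $J$ levels put $b_u=\bar F^{-1}(u)$, and let $\Pi(b)=\prod_u(b-b_u)$.

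Write $\theta=2\zeta(x)-1$ and $w=1/z_1$. Given $(X,\mathbf Z)=(x,\mathbf z)$, let $Y/Z_1$ have distribution function

$$v\ \mapsto\ \bar F(v-w\delta\theta)+\Delta\,\Pi(v-w\delta\theta)\,\mathcal L_J(\theta)\,\frac{\mathrm E\exp\{-(v-w\delta\Theta)^2\}}{(-w\delta)^J\,\mathrm E\{\Theta^J\mathcal L_J(\Theta)\}}. \tag{15}$$

Let $0\le\Delta\le c\delta^J$ with $c$ small. The second term is entire in $v$. It and its derivative are bounded by $Cc$ times a Gaussian envelope on $|\operatorname{Im}v|\le1/2$. So (15) is a distribution function with density at least $f(v-w\delta\theta)/4$, and the density conditions in (b) hold.

At $v=b_u+w\delta\theta$, (15) equals $u$. The $u$th conditional quantile of $Y$ is therefore $\delta\{2\zeta(x)-1\}+z_1b_u$. Thus (1) and A4 hold at the $J$ levels.

The polynomial $\Pi$ is monic of degree $J$, and $\mathcal L_J$ is orthogonal to lower degrees. Hence the average of (15) over a uniform $\theta$ is $\mathrm EF(v-w\delta\Theta)$, which does not depend on $\Delta$. By Lemma A.3, the mixed laws for $\Delta=0$ and $\Delta=c\delta^J$ are within $8/n$ of each other. In the first case $b_\tau=0$. In the second, $\bar F(0)=\tau-\Delta$ gives $b_\tau\ge c\delta^J$.

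Since $\delta=h_n^{1+\gamma}/8$, both parts give (6). ∎

## References

- Aneiros-Pérez, G. and Vieu, P. (2006). Semi-functional partial linear regression, *Statistics & Probability Letters* **76**: 1102–1110.
- Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions, *The Annals of Statistics* **20**: 1970–1984.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.
- Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression, *Electronic Journal of Statistics* **11**: 3272–3331.
- Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression, arXiv:1705.09599.
- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models, *Journal of the American Statistical Association* **89**: 1314–1328.
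- de Haan, L. (1984). A spectral representation for max-stable processes, *The Annals of Probability* **12**: 1194–1204.
- Ding, H., Lu, Z., Zhang, J. and Zhang, R. (2018). Semi-functional partial linear quantile regression, *Statistics & Probability Letters* **142**: 92–101.
- Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021). Errors in the dependent variable of quantile regression models, *Econometrica* **89**: 849–873.
- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation, arXiv:2507.02275.
- Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model, *Econometric Theory* **19**: 1–31.
- Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations, *Proceedings of the 35th International Conference on Machine Learning*.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities, *Electronic Journal of Statistics* **6**: 1745–1778.
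- Meister, A. (2016). Optimal classification and nonparametric regression for functional data, *Bernoulli* **22**: 1729–1744.
- Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts, *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer.
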